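\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{tm}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{appxlem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Kernel Hill Estimator: An Elementary Proof of Consistency and Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
\citet{LP} estimate the time-varying extreme value index of a locally stationary series by a ratio-form kernel Hill estimator. Their main theorem gives its consistency, asymptotic normality, and bias. We prove this theorem in full by an elementary argument. Monotonicity and a variance bound remove the random threshold, and Lyapunov's theorem for independent variables gives the normal limit. No exponential inequality, mollification, Bahadur--Kiefer bound, or limit theorem for dependent data is needed. The proof also shows that the conditional density assumption of the original theorem can be dropped for every polynomially decaying bandwidth.

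\medskip
\noindent\textbf{Key Words:} Extreme value index; local stationarity; random threshold

\section{Introduction}
The extreme value index measures how heavy a tail is, and the estimator of \citet{Hill75} is the usual way to learn it from data. When the index drifts over time, the estimator must be localized. \citet{LP}, henceforth LP, do this by dividing a kernel average of log-excesses by a kernel average of exceedance indicators, both taken at one estimated quantile. Their Theorem 4.1 states that the ratio is consistent and asymptotically normal under serial dependence, and it identifies the bias.

The proof in LP, the only earlier one that we know of, is demanding. It truncates and mollifies the summands in order to invoke a central limit theorem under physical dependence. It then controls the estimated threshold through a Fuk--Nagaev inequality, a Bahadur representation, a Bahadur--Kiefer bound obtained by bracketing, and a leave-one-out argument. How much of this does the theorem require?

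We show that all of these tools can be avoided. First, the weighted exceedance count is monotone in the threshold, and the weighted sum of log-excesses is its integral. Means and variances at deterministic thresholds therefore determine how both behave at the estimated threshold. Second, the number of local exceedances grows like a power of $n$, while memory beyond $(\log n)^2$ lags is negligible. The crudest third-moment bound on blocks then verifies Lyapunov's condition. Third, the bias is a deterministic quantity that can be read off the quantile function. The resulting proof uses no lemma of LP and needs fewer assumptions.

Our argument draws on three lines of earlier work. The first concerns random thresholds. The use of monotonicity in place of oscillation bounds is due to \citet{Ghosh}, and \citet{Hsing} reduced the Hill estimator for dependent data to excess sums and counts at deterministic levels. Closest in spirit is \citet{Stupfler}, who combines such a reduction with Lyapunov's theorem for independent data. \citet{SOS} use this approach under long memory, and \citet{DHS} give high-level conditions for it that allow heterogeneity and dependence. The second line concerns dependence. We use the coupling of \citet{Wu} and the blocks of \citet{Bernstein}, and finite-memory approximation of extremes appears in \citet{Hill10}. The third line concerns localized Hill estimators, studied by \citet{dHZ} under independence and by \citet{BGH}, with covariates, under mixing. We claim none of these devices as new. Our contribution is to show that they suffice under the hypotheses of LP, with no further restriction on the bandwidth.

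Section \ref{sec:ex} explains the idea in the Pareto case. Section \ref{sec:model} describes the model, Section \ref{sec:est} states the theorem, and Section \ref{sec:concl} concludes. The Appendix contains the entire proof.

\section{A motivating example}\label{sec:ex}
Suppose that $P(X_t>x)=c_tx^{-1/\gamma}$ for large $x$. Given weights $w_t\ge0$, let $N(y)$ be the weighted number of log-observations above $y$, and let $T(y)=\int_y^\infty N(z)\,dz$ be their weighted total excess. Then $ET(y)=\gamma EN(y)$ at every high level $y$. Start from the level at which $EN=1$ and raise it by a small amount $\Delta$. The mean of $T$ falls by about $\Delta$, the mean of $N$ falls by about $\Delta/\gamma$, and their ratio stays fixed.

The first-order error of an estimated threshold should thus cancel in $T/N$, so that only its order of magnitude matters. To turn this observation into a proof, we need three facts about deterministic thresholds. The fluctuations of $N$ and $T$ must be insensitive to a small change of level (Lemma \ref{lem:strip}). The combination $T-\gamma N$ must be asymptotically normal at one level (Lemma \ref{lem:clt}). Finally, $ET$ must be computed when the tail is only approximately Pareto (Lemma \ref{lem:bias}).

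\section{The framework}\label{sec:model}
We list only those assumptions of LP that the proof uses. Remark \ref{rm:compare} gives the correspondence. Throughout, $\|\cdot\|$ is the $L^2$ norm, $C$ is a generic constant, and $r\in(0,1)$ is fixed.

\subsection{Dynamic structure}
As in \citet{ZW}, the observations are $X_{t,n}=H(u_t,\mathcal F_t)$ for $1\le t\le n$, where $u_t=t/n$, $\mathcal F_t=(\ldots,e_{t-1},e_t)$, the $e_t$ are i.i.d., and $H$ is measurable. Let $\mathcal F_j^*$ be $\mathcal F_j$ with $e_0$ replaced by an independent copy, and put $H_W=\log\max(H,1)$.

\begin{assumption}[Short-range dependence]\label{as:gmc}
For all $v\in[0,1]$ and $j\geq0$, we have $\|H_W(v,\mathcal F_0)\|\le C$ and $\|H_W(v,\mathcal F_j)-H_W(v,\mathcal F_j^*)\|\le Cr^j$.
\end{assumption}

\subsection{The marginal tails}
Let $F(\cdot,v)$ be the distribution function of $H(v,\mathcal F_0)$. Write $\bar F=1-F$ and $b(\tau,v)=F^{\leftarrow}(1-1/\tau,v)$.

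\begin{assumption}[Smoothness]\label{as:smooth}
The index $\gamma:[0,1]\to(0,\bar\gamma]$ is of class $C^2$. For all large $\tau$, the function $\log b(\tau,\cdot)$ is of class $C^2$ with $|\partial_v^2\log b(\tau,v)|\le C\log\tau$, and each $F(\cdot,v)$ has a positive continuous density $f(\cdot,v)$ near $b(\tau,v)$. As $\tau\to\infty$, $\tau\, b(\tau,v)f(b(\tau,v),v)\to1/\gamma(v)$ uniformly in $v$.
\end{assumption}

\begin{assumption}[Second-order behavior]\label{as:so}
Let $\rho:[0,1]\to(-\infty,0)$ be continuous, and put $\phi_v(x)=(e^{\rho(v)x}-1)/\rho(v)$. As $\tau\to\infty$, uniformly in $v$ and locally uniformly in $y>0$,
\begin{equation}\label{so}
\frac{\bar F(b(\tau,v)e^y,v)}{\bar F(b(\tau,v),v)}
=e^{-y/\gamma(v)}\Bigl[1+A(\tau,v)\bigl\{\phi_v(y/\gamma(v))+o(1)\bigr\}\Bigr].
\end{equation}
Here $\sup_v|A(\tau,v)|\to0$, and each $|A(\cdot,v)|$ is regularly varying with index $\rho(v)$, hence eventually positive. The exact Pareto case $A\equiv0$ is also allowed.
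\end{assumption}

\section{The estimator and its limit distribution}\label{sec:est}
Fix $u\in(0,1)$. Take an intermediate order $m=m_n$, a bandwidth $h=h_n$, and a kernel $K$. Write $K_t=K((u_t-u)/h)$ and $L_n=\log(n/m)$. The threshold and the estimator of LP are
\[
\hat b=\inf\Bigl\{x:\frac{\sum_tK_t\one\{X_{t,n}\le x\}}{\sum_tK_t}\ge1-\frac mn\Bigr\},
\qquad
\hat\gamma(u)=\frac{\sum_tK_t(\log X_{t,n}-\log\hat b)_+}{\sum_tK_t\one\{X_{t,n}>\hat b\}},
\]
where a log-excess is zero unless the observation exceeds the threshold.

\begin{assumption}[Kernel and rates]\label{as:rates}
The kernel is a symmetric Lipschitz probability density on $[-1,1]$ and is zero elsewhere. Moreover, $m/n\to0$, $hL_n\to0$, and $mh\ge n^\theta$ for some $\theta>0$.
\end{assumption}

Put $\nu_2(K)=\int K^2(v)\,dv$ and $\mu_2(K)=\int v^2K(v)\,dv$. With $b=b(n/m,u)$, define
\[
Z_{t,n}=(\log X_{t,n}-\log b)_+-\gamma(u)\one\{X_{t,n}>b\}.
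\]

\begin{assumption}[Extremal dependence]\label{as:ext}
The following hold uniformly over $|u_t-u|\le h$.

(i) For $j\ge1$ and $x,z\ge1$, with $b_j=b(n/m,u_{t+j})$,
\[
\bigl|\Cov\bigl(\one\{X_{t,n}>bx\},\one\{X_{t+j,n}>b_jz\}\bigr)\bigr|\le C\frac mn\,r^j(xz)^{-1/(2\bar\gamma)}.
\]

(ii) For each $j\ge1$, $(n/m)\Cov(Z_{t,n},Z_{t+j,n})\to\gamma^2(u)s_j(u)$, where the $s_j(u)$ are nonnegative and $S(u)=1+2\sum_{j\ge1}s_j(u)$ is finite.
\end{assumption}

\begin{assumption}[Behavior near the threshold]\label{as:strip}
At least one of the following holds.

(a) $hL_n^2\to0$.

(b) For some $\iota\in[0,1)$, the law of $\log X_{t,n}$ given $\{e_s:s\ne t\}$ has a density of at most $C(m/n)^{1-\iota}$ within a fixed distance of $\log b(n/m,u_t)$, uniformly in $t$ and the conditioning values.
\end{assumption}

\begin{tm}[Consistency and asymptotic normality]\label{tm:main}
Under Assumptions \ref{as:gmc}--\ref{as:so} and \ref{as:rates}--\ref{as:strip}, there is a deterministic sequence
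\begin{equation}\label{bias}
B_n(u)=h^2\mu_2(K)\Bigl[\frac{\gamma''(u)}2+\frac{\gamma'(u)^2L_n}{\gamma(u)}\Bigr]
+\frac{\gamma(u)A(n/m,u)}{1-\rho(u)}+o\bigl(h^2L_n+|A(n/m,u)|\bigr)
\end{equation}
such that
\begin{equation}\label{an}
\sqrt{mh}\,\bigl(\hat\gamma(u)-\gamma(u)-B_n(u)\bigr)\to_d\mathcal N\bigl(0,\gamma^2(u)S(u)\nu_2(K)\bigr).
\end{equation}
In particular, $\hat\gamma(u)\to_p\gamma(u)$. If also $\sqrt{mh}\,h^2L_n\to0$ and $\sqrt{mh}\,A(n/m,u)\to0$, then \eqref{an} holds without $B_n(u)$.
\end{tm}

\begin{remark}[Relation to the original statement]\label{rm:compare}
The conclusions are those of LP's Theorem 4.1, and their hypotheses imply ours. Assumptions \ref{as:gmc}, \ref{as:smooth} and \ref{as:so} come from their Assumptions 3.1, 3.4 and 3.3. Assumption \ref{as:rates} comes from their Assumptions 3.5, 4.1 and 4.2, and Assumption \ref{as:ext} from their Assumption 4.3. Alternative (b) is the last part of their Assumption 3.4, which has $\iota=0$, or a small $\iota>0$ in its GARCH variant. We do not use their stochastic Lipschitz condition, their Potter bound, or $\bar\gamma<1$. The term with $\gamma''$ in \eqref{bias} is displayed to match LP. In both statements it is absorbed by the remainder, since $L_n\to\infty$.
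\end{remark}

\begin{remark}[The conditional density]
Alternative (a) is not in LP. It holds whenever $h=O(n^{-c})$ for some $c>0$. In particular, it follows from $\sqrt{mh}\,h^2L_n\to0$, which forces $h=O(n^{-\theta/4})$. This is useful because (b) is restrictive. Consider $X_t=aX_{t-1}+e_t$ with $0<a<1$ and Student-$t$ innovations. When $|aX_{t-1}-b|\le1$, the conditional law of $\log X_t$ concentrates at $\log b$, so (b) fails.
\end{remark}

\begin{remark}[Three points of detail]
The proof also settles three points that the original argument passes over. First, the bias calculation in LP's Lemma A.2 invokes $hL_n^{3/2}\to0$, which the theorem does not assume. We need only $hL_n\to0$. Second, Assumption \ref{as:ext}(i) does not cover a common threshold lying below $b_j$. Lemma \ref{lem:strip} moves the threshold up to a level that is covered. Third, no continuity of $A(\tau,\cdot)$ is assumed, so replacing $A(n/m,u_t)$ by $A(n/m,u)$ needs a reason. Step 2 of Lemma \ref{lem:bias} supplies one.
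\end{remark}

\section{Conclusion}\label{sec:concl}
The pointwise theory of the kernel Hill estimator follows from monotonicity, variance bounds, Taylor's formula, and Lyapunov's theorem. The argument applies at a fixed time $u$. We make no claim about the uniform bands and stability tests of LP, which require simultaneous control over many windows.

\appendix
\section{Appendix: proofs}
Write $p=m/n$, $k=mh$, $L=L_n$, $\gamma_0=\gamma(u)$, $d_t=u_t-u$, and $W_t=\log\max(X_{t,n},1)$. Time indices range over the window $I=\{t:|d_t|\le h\}$, which has $|I|\asymp k/p$ elements. All bounds are for large $n$ and are uniform over $I$. Define
\[
w_t=\frac{K_t}{p\sum_sK_s},\qquad N(y)=\sum_tw_t\one\{W_t>y\},\qquad T(y)=\sum_tw_t(W_t-y)_+=\int_y^\infty N(z)\,dz,
\]
and put $N^c=N-EN$ and $T^c=T-ET$. We have $p\sum_tw_t=1$ and $0\le w_t\le C/k$. Riemann sums with mesh $1/(nh)$ give, for fixed $j$,
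\begin{equation}\label{riemann}
kp\sum_tw_tw_{t+j}\to\nu_2(K),\qquad p\sum_tw_td_t=O(1/n),\qquad p\sum_tw_td_t^2\sim h^2\mu_2(K).
\end{equation}
If $|\Cov(\zeta_t,\zeta_{t+j})|\le pc_j$ for all $j\ge0$, then expanding the variance shows that
\begin{equation}\label{var}
k\,\Var\Bigl(\sum_{t\in J}w_t\zeta_t\Bigr)\le C\frac{|J|}{|I|}\sum_{j\ge0}c_j\qquad\text{for every }J\subset I.
\end{equation}
Let $Q(\ell,v)=\log b(e^\ell,v)$ and $R(\ell,v)=Q(\ell,v)-\gamma(v)\ell$. The thresholds of interest lie in the interval $\mathcal Y=[y_0-\delta,y^*]$, where
\[
y_0=Q(L,u),\qquad \delta=\max_t|Q(L,u_t)-y_0|+k^{-1/4},\qquad y^*=y_0+\delta.
\]
Since $y^*$ exceeds $y_0$ and every $Q(L,u_t)$, Assumption \ref{as:ext}(i) gives, for $j\ge1$ and $x,z\ge0$,
\begin{equation}\label{cov}
\bigl|\Cov\bigl(\one\{W_t>y^*+x\},\one\{W_{t+j}>y^*+z\}\bigr)\bigr|\le Cp\,r^je^{-(x+z)/(2\bar\gamma)}.
\end{equation}

\subsection{Auxiliary lemmas}

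\begin{appxlem}[Marginal tails]\label{lem:marg}
(i) As $\ell\to\infty$, uniformly in $v$, we have $|R|+|\partial_vR|=o(\ell)$ and $\partial_v^2R=O(\ell)$. Hence
\begin{equation}\label{slope}
Q(L,u_t)=y_0+\gamma'(u)Ld_t+o(hL),\qquad \delta=O(hL+k^{-1/4})\to0.
\end{equation}
(ii) Uniformly on $[y_0-2,\infty)$, the hazard rate of $W_t$ is $1/\gamma_0+o(1)$. Uniformly in $y\in\mathcal Y$, we have $P(W_t>y)\sim p$, the density of $W_t$ at $y$ is asymptotic to $p/\gamma_0$, and $E(W_t-y)_+^i\sim i!\,\gamma_0^i\,p$ for $i=1,2,3$.
\end{appxlem}

\begin{proof}
By Assumption \ref{as:smooth} and the inverse function theorem, $\partial_\ell Q(\ell,v)\to\gamma(v)$ uniformly. Integrating from a fixed large level gives $R=o(\ell)$. The same assumption gives $\partial_v^2R=O(\ell)$. Taylor's formula then yields $|\partial_vR|\le2\eta^{-1}\sup_v|R|+C\eta\ell$ for every $\eta\in(0,1/2)$, so $\partial_vR=o(\ell)$. The mean value theorem gives \eqref{slope}.

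Since $P(W_t>Q(\ell,u_t))=e^{-\ell}$ for large $\ell$, the hazard rate at $Q(\ell,u_t)$ is $1/\partial_\ell Q(\ell,u_t)$. This proves the first claim of (ii), because $y_0\to\infty$. The others follow by integrating the hazard rate from $Q(L,u_t)\in\mathcal Y$, where the exceedance probability is $p$. For the moments, note that the excess over $y$, given $W_t>y$, lies stochastically between exponential variables with means $\gamma_0\pm o(1)$.
\end{proof}

\begin{appxlem}[Finite memory]\label{lem:mem}
Let $E_{t,j}$ denote expectation given $e_{t-j+1},\ldots,e_t$. Let $g(x)$ be $\one\{x>y\}$ or $(x-y)_+$, with $y\in\mathcal Y$. Then $\|g(W_t)-E_{t,j}g(W_t)\|\le Cr^{j/3}$ for all $j\ge1$.
\end{appxlem}

\begin{proof}
If $W_t'$ is $W_t$ with $e_{t-i}$ resampled, then $(E_{t,i+1}-E_{t,i})W_t=E_{t,i+1}(W_t-W_t')$, which has norm at most $Cr^i$. Summing over $i\ge j$ shows that $\tilde W=E_{t,j}W_t$ satisfies $\|W_t-\tilde W\|\le Cr^j$. Conditional expectation is the best $L^2$ approximation, so it suffices to bound $\|g(W_t)-g(\tilde W)\|$. For the positive part this is immediate. For the indicator, Lemma \ref{lem:marg}(ii) bounds the density of $W_t$ on $[y-1,y+1]$, so with $\eta=r^{2j/3}$,
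\[
\|g(W_t)-g(\tilde W)\|^2\le P(|W_t-y|\le\eta)+P(|W_t-\tilde W|>\eta)\le C\eta+Cr^{2j}\eta^{-2}\le Cr^{2j/3}.\qedhere
\]
\end{proof}

\begin{appxlem}[Change of threshold]\label{lem:strip}
Uniformly in $y\in\mathcal Y$,
\[
\|N^c(y)\|=O(k^{-1/2}),\qquad \|N^c(y)-N^c(y^*)\|+\|T^c(y)-T^c(y^*)\|=o(k^{-1/2}).
\]
\end{appxlem}

\begin{proof}
Let $\chi_t=\one\{y<W_t\le y^*\}$, so that $\Var(\chi_t)\le E\chi_t\le Cp\delta$. Put $\beta=\delta$ under Assumption \ref{as:strip}(a) and $\beta=p^{1-\iota}$ under (b). In either case $\beta L\to0$. For $j\ge1$,
\[
|\Cov(\chi_t,\chi_{t+j})|\le C\min(p\beta,\,r^{j/3}).
\]
Under (a), the first bound holds because the covariance is at most $E\chi_t$ in absolute value. Under (b), it follows by conditioning on $\{e_s:s\ne t+j\}$, which determines $\chi_t$. The second bound follows from Lemma \ref{lem:mem}, since $E_{t+j,j}\chi_{t+j}$ is independent of $\chi_t$.

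Choose the constant $c$ so that $r^{cL/3}=p^2$. Use the first bound for $j\le cL$ and the second for $j>cL$. Then \eqref{var} gives
\[
k\|N^c(y)-N^c(y^*)\|^2\le C(\delta+\beta L+p)\to0.
\]
By \eqref{var} and \eqref{cov}, $\|N^c(y^*)\|=O(k^{-1/2})$, and the same bound therefore holds throughout $\mathcal Y$. Finally, $T^c(y)-T^c(y^*)=\int_y^{y^*}N^c(z)\,dz$ has norm $O(\delta k^{-1/2})$.
\end{proof}

\begin{appxlem}[Normal limit at one threshold]\label{lem:clt}
With $\sigma^2=\gamma_0^2S(u)\nu_2(K)$,
\[
\sqrt k\,\{T^c(y^*)-\gamma_0N^c(y^*)\}\to_d\mathcal N(0,\sigma^2).
\]
\end{appxlem}

\begin{proof}
The statistic equals $\sqrt k\sum_tw_t(\zeta_t-E\zeta_t)$, where $\zeta_t=(W_t-y^*)_+-\gamma_0\one\{W_t>y^*\}$. By Lemma \ref{lem:marg}, $\Var(\zeta_t)\sim\gamma_0^2p$ and $E|\zeta_t|^3\le Cp$.

\textbf{Step 1 (variance).} Write $(W_t-y^*)_+=\int_0^\infty\one\{W_t>y^*+x\}\,dx$ and integrate \eqref{cov}. This gives $|\Cov(\zeta_t,\zeta_{t+j})|\le Cpr^j$. Moreover,
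\[
|\zeta_t-Z_{t,n}|\le\delta\one\{W_t>y_0\}+\gamma_0\one\{y_0<W_t\le y^*\},
\]
so $\|\zeta_t-Z_{t,n}\|^2=o(p)$. By Assumption \ref{as:ext}(ii) and the Cauchy--Schwarz inequality, $p^{-1}\Cov(\zeta_t,\zeta_{t+j})\to\gamma_0^2s_j(u)$ for each $j\ge1$. By \eqref{riemann} and dominated convergence over the lags, the variance of the statistic tends to $\sigma^2$.

\textbf{Step 2 (independent blocks).} Let $M=\lceil(\log n)^2\rceil$. Cut $I$ into blocks of length $M^2$ separated by gaps of length $M$, the last piece possibly being shorter. By \eqref{var}, deleting the gaps changes the statistic by $O(M^{-1/2})$ in $L^2$. By Lemma \ref{lem:mem}, replacing each remaining $\zeta_t$ by $E_{t,M}\zeta_t$ changes it by at most $C\sqrt k\,p^{-1}r^{M/3}\le Cn^{3/2}r^{M/3}\to0$ in $L^2$.

The resulting block sums are centered and depend on disjoint sets of innovations. They are thus independent, and their total variance tends to $\sigma^2$. Each has at most $M^2$ terms, so by Jensen's inequality their third absolute moments add up to at most
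\[
CM^4k^{3/2}\sum_tw_t^3E|\zeta_t|^3\le CM^4k^{-1/2}.
\]
This tends to zero because $k\ge n^\theta$, and Lyapunov's theorem applies.
\end{proof}

The last lemma is deterministic. Its first step is a uniform version of a standard calculation in second-order regular variation \citep[Appendix B]{dHF}. Its second step uses the argument behind the inequality of \citet{Glaeser} for nonnegative functions.

\begin{appxlem}[Bias]\label{lem:bias}
There is a level $y_n$ with $|y_n-y_0|\le\delta-k^{-1/4}$ such that $EN(y_n)=1$ and $ET(y_n)=\gamma_0+B_n(u)+O(1/n)$, where $B_n(u)$ satisfies \eqref{bias}.
\end{appxlem}

\begin{proof}
The continuous function $EN$ is at least $1$ at $\min_tQ(L,u_t)$ and at most $1$ at $\max_tQ(L,u_t)$. Choose $y_n$ between these points with $EN(y_n)=1$. Define $\ell_t$ by $P(W_t>y_n)=e^{-\ell_t}$. Then $\ell_t=L+o(1)$, and the weights $\pi_t=w_te^{-\ell_t}$ add up to one. Integrating the quantile function gives the exact formula
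\begin{equation}\label{exact}
ET(y_n)=\sum_t\pi_t\{\gamma(u_t)+D(\ell_t,u_t)\},\qquad D(\ell,v)=\int_0^\infty e^{-x}\{R(\ell+x,v)-R(\ell,v)\}\,dx.
\end{equation}

\textbf{Step 1 (size of $D$).} In this step $\ell\to\infty$, all statements are uniform in $v$, and we suppress $v$. Put $a(\ell)=\gamma A(e^\ell)$. Insert $y=Q(\ell+x)-Q(\ell)=\gamma x+o(1)$ in \eqref{so}, whose left side becomes $e^{-x}$. Taking logarithms gives, locally uniformly in $x>0$,
\begin{equation}\label{incr}
R(\ell+x)-R(\ell)=a(\ell)\{\phi(x)+o(1)\}.
\end{equation}
Compute $R(\ell+x+1)-R(\ell+x)$ from the two base points $\ell+x$ and $\ell$. Since $\phi(x+1)-\phi(x)=e^{\rho x}\phi(1)$, comparing the results yields
\begin{equation}\label{rv}
a(\ell+x)=a(\ell)\{e^{\rho x}+o(1)\}.
\end{equation}
Applying both relations at the base point $\ell-c$, for fixed $c$, shows that they hold locally uniformly in $x\in\mathbb R$. As $\max_v\rho(v)<0$, \eqref{rv} gives $|a(\ell+1)|\le|a(\ell)|$ for large $\ell$. Summing \eqref{incr} over steps of length at most one then gives $|R(\ell+x)-R(\ell)|\le C(1+x)|a(\ell)|$ for all $x\ge0$. We may therefore integrate \eqref{incr} against $e^{-x}$ to get
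\begin{equation}\label{D}
D(\ell)=a(\ell)\{(1-\rho)^{-1}+o(1)\}.
\end{equation}

\textbf{Step 2 ($D$ is nearly constant over the window).} We claim that
\begin{equation}\label{flat}
D(\ell_t,u_t)=D(L,u)+o\bigl(|D(L,u)|+h^2L\bigr).
\end{equation}
This is trivial if $A\equiv0$. Otherwise $a$ has no zero at large $\ell$, for any $v$. Indeed, \eqref{rv} would propagate such a zero to all larger $\ell$, contrary to Assumption \ref{as:so}. By Lemma \ref{lem:marg}(i), $D(\ell,\cdot)$ is of class $C^2$ with $|\partial_v^2D|\le C\ell$. By \eqref{D} it has no zero, so its sign is constant.

Fix $\lambda>1$, define $x>0$ by $e^{\rho(u)x}=\lambda^{-2}$, and put $G=D(L-x,\cdot)$. Say $G>0$, the other case being symmetric. Taylor's formula gives
\[
0\le G(u\pm\lambda h)\le G(u)\pm\lambda hG'(u)+C\lambda^2h^2L,
\]
with $C$ independent of $\lambda$. This bounds $h|G'(u)|$, and a second use of Taylor's formula yields
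\[
|G(u_t)-G(u)|\le G(u)/\lambda+C\lambda h^2L.
\]
By \eqref{rv}, \eqref{D}, and the continuity of $\rho$, we have $D(\ell_t,u_t)=\{\lambda^{-2}+o(1)\}G(u_t)$ and $D(L,u)=\{\lambda^{-2}+o(1)\}G(u)$. Hence
\[
|D(\ell_t,u_t)-D(L,u)|\le\{C/\lambda+o(1)\}\bigl(|D(L,u)|+h^2L\bigr).
\]
Since $\lambda$ is arbitrary, \eqref{flat} follows.

\textbf{Step 3 (smoothing bias).} Integrating the hazard rate between $y_n$ and $Q(L,u_t)$ gives $L-\ell_t=\{Q(L,u_t)-y_n\}\{1/\gamma_0+o(1)\}=O(hL)$. By \eqref{slope} and $hL\to0$,
\[
\pi_t=pw_te^{L-\ell_t}=pw_t\Bigl\{1+\frac{y_0-y_n}{\gamma_0}+\frac{\gamma'(u)L}{\gamma_0}d_t+o(hL)\Bigr\}.
\]
The first two terms in braces do not depend on $t$, so by \eqref{riemann} they contribute $O(1/n)$ to $\sum_t\pi_td_t$. Thus
\[
\sum_t\pi_t\gamma(u_t)=\gamma_0+\gamma'(u)\sum_t\pi_td_t+O(h^2)
=\gamma_0+h^2\mu_2(K)\frac{\gamma'(u)^2L}{\gamma_0}+o(h^2L)+O(1/n).
\]
Insert this, \eqref{flat}, and \eqref{D} in \eqref{exact}. Since $h^2\gamma''(u)=o(h^2L)$, the lemma follows.
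\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{tm:main}]
\textbf{Step 1 (monotonicity).} With $y_n$ from Lemma \ref{lem:bias}, let
\[
U_n(x)=\sqrt k\,\{N(y_n)-N(y_n+x/\sqrt k)\}.
\]
For fixed $x$, the level $y_n+x/\sqrt k$ eventually lies in $\mathcal Y$. Hence $EU_n(x)\to x/\gamma_0$ by Lemma \ref{lem:marg}, and $\Var\,U_n(x)\to0$ by Lemma \ref{lem:strip}. Since $U_n$ is nondecreasing, the supremum of $|U_n(x)-x/\gamma_0|$ over $[-c,c]$ exceeds its maximum over a finite grid of mesh $\eta$, containing $\pm c$, by at most $\eta/\gamma_0$. Therefore
\begin{equation}\label{lin}
\sup_{|x|\le c}|U_n(x)-x/\gamma_0|\to_p0\qquad\text{for every }c>0.
\end{equation}

\textbf{Step 2 (the estimated threshold).} For $y>0$, we have $\hat b\le e^y$ if and only if $N(y)\le1$. Thus $\hat y=\log\hat b$ is well defined and within $c/\sqrt k$ of $y_n$ on the event
\[
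U_n(-c)<\sqrt k\,N^c(y_n)\le U_n(c).
\]
The middle term is $O_p(1)$ by Lemma \ref{lem:strip}, and the outer terms tend to $\mp c/\gamma_0$ in probability. As $c$ is arbitrary, $\hat y-y_n=O_p(k^{-1/2})$. Now \eqref{lin} gives
\[
N(\hat y)=N(y_n)-(\hat y-y_n)/\gamma_0+o_p(k^{-1/2}).
\]
In particular, the monotone function $N$ tends to one in probability at both $y_n$ and $\hat y$, so
\[
T(\hat y)=T(y_n)-\int_{y_n}^{\hat y}N(z)\,dz=T(y_n)-(\hat y-y_n)+o_p(k^{-1/2}).
\]

\textbf{Step 3 (cancellation).} Let $g_n=ET(y_n)$, which tends to $\gamma_0$ by Lemma \ref{lem:bias}. With probability tending to one, $\hat\gamma(u)=T(\hat y)/N(\hat y)$. The last two displays and $EN(y_n)=1$ give
\begin{align*}
N(\hat y)\{\hat\gamma(u)-g_n\}
&=T^c(y_n)-g_nN^c(y_n)+(g_n/\gamma_0-1)(\hat y-y_n)+o_p(k^{-1/2})\\
&=T^c(y^*)-\gamma_0N^c(y^*)+o_p(k^{-1/2}),
\end{align*}
where the second line uses Lemma \ref{lem:strip}. By Lemma \ref{lem:clt} and $N(\hat y)\to_p1$, we obtain $\sqrt k\{\hat\gamma(u)-g_n\}\to_d\mathcal N(0,\sigma^2)$. This is \eqref{an}, because $g_n=\gamma_0+B_n(u)+O(1/n)$ and $\sqrt k/n\to0$. Consistency follows from $B_n(u)\to0$ and $k\to\infty$. Under the two additional rate conditions, $\sqrt k\,B_n(u)\to0$, which proves the last assertion.
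\end{proof}

\end{document}
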